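\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{thmAM}{Theorem A}

\begin{document}

\title{On the exceptional densities\\ of random constraint satisfaction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a random Boolean constraint satisfaction problem with $n$ variables, $\alpha n$ clauses and $Z$ solutions, in the range $\alpha<\alpha^*$ where it is unlikely to be unsatisfiable. Under a balance hypothesis H1 and a convexity hypothesis H2, Abbe and Montanari proved that $(1/n)\log Z$ concentrates, except possibly at countably many densities. We show that under H1 alone such densities do occur, in any finite number. For every finite decreasing staircase starting at height $1$, we construct an ensemble satisfying H1 for which $(1/n)\log Z$ follows the staircase to any prescribed accuracy. The clause length is a large constant. Near each interior step there is a fixed density at which $(1/n)\log Z$ is close to either of the two adjacent levels, each with probability nearly $1/2$. This cannot happen under H1 and H2 together: in that case we show that the exceptional set is empty.

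The construction uses one clause that can be satisfied in several competing ways. The steps are located by an exact reduction to a graph orientation problem.
\end{abstract}

\section{Introduction and main results}

The most basic statistic of a random constraint satisfaction problem (CSP), after satisfiability itself, is its number of solutions $Z$. Statistical physics treats the entropy $(1/n)\log Z$ as self-averaging. That is, at each clause density $\alpha$ in the satisfiable phase one expects a constant $\phi_s(\alpha)$ with
\begin{equation}\label{eq:conc}
\frac1n\log Z\;\longrightarrow\;\phi_s(\alpha)\qquad\text{in probability.}
\end{equation}

Abbe and Montanari \cite{AM} proved \eqref{eq:conc} for a broad family of Boolean CSP's, at all but countably many densities below a value $\alpha^*$ defined by the decay of the unsatisfiability probability. They use two hypotheses. The first, H1, comes from \cite{MRT} and says that the clauses favor balanced assignments. It is used to obtain from Friedgut's theorem \cite{Friedgut} a sharp threshold in $\alpha$ for each event $\{Z<2^{n\phi}\}$. The second, H2, is the convexity needed by the interpolation method \cite{GT,FL,BGT}, and is used to show that a limit exists. The countable exceptional set enters when thresholds in $\alpha$ are converted into thresholds in $\phi$, a step in which all that is known about $\phi_s$ is that it is monotone.

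Much has been learned since about particular ensembles. Carenini \cite{Carenini} bounded the scaling window of random $k$-SAT and, using a criterion from \cite{AM}, proved the satisfiability conjecture; see \cite{OpenAI} for another proof and \cite{Zakharov} for NAE-SAT and hypergraph $2$-coloring. For random $2$-SAT, $\log Z$ obeys a central limit theorem in the satisfiable phase \cite{CLT}. For $k$-SAT with $k$ large, the limit in \eqref{eq:conc} is known up to the condensation threshold \cite{HLY}. One might therefore hope to improve the theorem of \cite{AM} in two ways at once, removing both the exceptional set and the seemingly technical hypothesis H2. We know of no earlier ensemble satisfying H1 in which \eqref{eq:conc} fails at even one density below $\alpha^*$.

Our main result, Theorem \ref{main}, shows that this improvement is impossible. Under H1 the entropy can follow, to any accuracy, any finite decreasing staircase that starts at height $1$. At every interior step \eqref{eq:conc} fails, and it fails even if the centering is allowed to depend on $n$. For instance, there are an ensemble satisfying H1 and a fixed density $\alpha$ such that the formula is satisfiable with probability $1-O(1/n)$ up to density $100\alpha$, and yet, at density $\alpha$ and for all large $n$,
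\[
\pp\{Z\ge 2^{0.99n}\}\ge 0.49\qquad\text{and}\qquad \pp\{1\le Z\le 2^{0.01n}\}\ge 0.49 .
\]
As a complement, Theorem \ref{convex} shows that if H2 is kept, the exceptional set can be removed. So convexity does more than provide a limit: it also prevents the entropy from jumping.

Two earlier constructions are close to ours. Moore, Istrate, Demopoulos and Vardi \cite{MIDV} found discontinuous transitions in random Horn formulas. These are driven by unit clauses, which cannot occur when H1 holds and $\alpha^*>0$. Hatami and Molloy \cite{HM}, studying satisfiability thresholds, made an instance choose between two coloring problems by reserving part of a larger alphabet for each. We also use competing families of solutions, but a Boolean variable has no room to record the family it belongs to.

This causes two difficulties. First, a few clauses can always behave as if they were in another family. A family that is about to disappear may then trade entropy for survival, which would turn a jump into a steep slope. We avoid this by letting survival be decided on a small set of variables and entropy on the others. Second, a jump alone does not contradict \eqref{eq:conc}, because at finite $n$ it might always occur on the same side of its limiting position. We therefore have to locate it to within the fluctuations of the number of clauses. We do so by showing that a family survives exactly when a certain sum of local terms is non-negative.

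\section{Ensembles with a prescribed staircase}\label{sec:stair}

We use the setting of \cite{AM}. Logarithms written $\log$ are in base $2$.

\begin{definition}
Let $\mu$ be a distribution on functions $\vp:\{-1,1\}^k\to\{0,1\}$. The formula $F(\alpha,n,\mu)$ consists of $\lfloor\alpha n\rfloor$ independent clauses. Each has a type $\vp$ drawn from $\mu$ and $k$ \emph{slots}, filled with independent uniform variables from $[n]$. We write $Z$ for the number of assignments in $\{-1,1\}^n$ on which all clauses take the value $1$, and set
\[
\alpha^*(\mu)=\sup\big\{\alpha:\ \pp\{Z=0\}=O(1/(\log n)^{1+\delta})\text{ for some }\delta>0\big\}.
\]
A density $\alpha<\alpha^*(\mu)$ is \emph{exceptional} if $(1/n)\log Z$ does not converge in probability to a constant.
\end{definition}

Let $\|\vp\|_\theta^2$ be the probability that $\vp=1$ when its arguments are independent signs of mean $\theta$. The two hypotheses are as follows.

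\medskip\noindent
{\bf H1.} (a) $\E_\vp\log\|\vp\|_\theta<\E_\vp\log\|\vp\|_0$ for all $\theta\in[-1,1]\setminus\{0\}$. (b) For each $s\in\{-1,1\}$, some $\vp$ in the support of $\mu$ has $\vp(s,\dots,s)=0$.

\medskip\noindent
{\bf H2.} For every $l\ge1$, the map $\Gamma_l(\nu)=\E\prod_{r=1}^l\big(1-\vp(z_1^{(r)},\dots,z_k^{(r)})\big)$ is convex on the probability measures $\nu$ on $\{-1,1\}^l$. Here $\vp\sim\mu$ and $z_1,\dots,z_k\sim\nu$ are independent.

\begin{thmAM}[{\cite[Theorem 4]{AM}}]
If $\mu$ satisfies H1 and H2, then at most countably many densities are exceptional.
\end{thmAM}

We now fix a staircase: an integer $N\ge 1$, densities $0<\alpha_0<\dots<\alpha_N$ and levels $1=\phi_0>\phi_1>\dots>\phi_N>0$. Let $\theta_j\in[0,1)$ be such that the binary entropy of $(1+\theta_j)/2$ equals $\phi_j$.

\begin{thm}\label{main}
For every staircase and every $\e>0$, there exist $k$, a distribution $\mu$ satisfying H1, and densities $0=b_{-1}<b_0<\dots<b_N$ with $|b_j-\alpha_j|\le\e$ for $0\le j\le N$, such that $F(\alpha,n,\mu)$ has the following properties.
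\begin{enumerate}
\item[(i)] $\pp\{Z=0\}=O(1/n)$ for $\alpha<b_N$, and $\pp\{Z\geq 1\}=O(1/n)$ for $\alpha>b_N$. In particular $\alpha^*(\mu)=b_N$.
\item[(ii)] If $0\le j\le N$ and $b_{j-1}<\alpha<b_j$, then with probability $1-O(1/n)$ we have $|\frac1n\log Z-\phi_j|\le\e$, and every solution $x$ has $|\frac1n\sum_v x_v|\ge\theta_j-\e$.
\item[(iii)] If $0\le j<N$ and $\alpha=b_j$, then for both $i=j$ and $i=j+1$,
\[
\liminf_{n\to\infty}\ \pp\Big\{\Big|\frac1n\log Z-\phi_i\Big|\le\e\Big\}\ge\frac12-\e .
\]
\end{enumerate}
\end{thm}

\begin{remark}
For small $\e$, the $N$ densities $b_0,\dots,b_{N-1}$ are exceptional. The clause length $k$ depends on the staircase and on $\e$, and we do not know whether a single ensemble can have infinitely many exceptional densities. Between the steps we claim only the bounds in (ii), not convergence.
\end{remark}

\begin{remark}
Condition H1(a) is interpreted in \cite{AM} as making most solutions nearly balanced. Part (ii) shows that it does not do so by itself: all solutions may be nearly constant. (In \cite{MRT} the condition is accompanied by others, which we do not impose.)
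\end{remark}

We next describe the ensemble. After a small perturbation we may assume that the $\alpha_j$ are rational. We choose parameters
\[
\eta\gg 1/D\gg 1/M\gg d\gg\rho\gg 1/L ,
\]
meaning that each is small enough in terms of the staircase, $\e$, and those before it. Here $D,M,L$ are integers and $d$ is rational; $\rho$ is used only in the proofs. For $-N\le j\le N$ put
\[
a_j=dM^jL,\qquad u=d^2L,\qquad t_j=\alpha_{|j|}u,\qquad R=DL,\qquad k=2a_N+R ,
\]
with $L$ chosen so that all of these are integers. Since $d$ is small, $4t_N\le a_{-N}$ and $k\le 2R$.

\begin{definition}
Split the $k$ positions into two blocks $X,Y$ of $a_N$ \emph{control} positions each, and a block $W$ of $R$ \emph{bias} positions. Let $X_j$ be the first $a_j$ positions of $X$, and $Y_j$ the first $a_{-j}$ positions of $Y$. In \emph{mode} $j\in\{-N,\dots,N\}$, each position of $X_j$ \emph{requests} the value $-1$ and each position of $Y_j$ requests $+1$. A request that is not met is an \emph{error}. A vector $z\in\{-1,1\}^k$ \emph{satisfies mode $j$} if
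\[
z\text{ makes at most $t_j$ errors in mode $j$},\qquad\text{and}\qquad \sgn(j)\sum_{i\in W}z_i\ge\theta_{|j|}R .
\]
The second condition is void for $j=0$. Let $\vp_*(z)=1$ if and only if $z$ satisfies some mode. Let $\mu$ give mass $1/L$ to $\vp_*$ and the remaining mass to the constant function $1$.
\end{definition}

The constant clause only rescales the density and makes the number of copies of $\vp_*$ random. The proof applies equally to a Poisson$(\alpha n/L)$ number of copies of $\vp_*$ and no other clause.

\begin{lemma}\label{h1}
The distribution $\mu$ satisfies H1.
\end{lemma}

Let $G(n,m)$ be the formula made of $m$ random clauses of type $\vp_*$. We write $\gamma=Lm/n$ and always assume $\alpha_0/2\le\gamma\le2\alpha_N$. An event holds \emph{with very high probability} (w.v.h.p.) if it fails with probability $O(n^{-20})$, uniformly in $m$.

\begin{definition}
A \emph{certificate} is a pair $(x,\sigma)$, where $x$ is a solution and $\sigma$ assigns to each clause a mode that $x$ satisfies in that clause. It belongs to \emph{phase} $j$ if more than half of the clauses are given mode $j$. Phase $j$ is \emph{alive} if it has a certificate.
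\end{definition}

A variable that receives opposite requests produces an error. If all clauses use mode $j$, there are about $a_ja_{-j}m/n=\gamma u$ such variables per clause, against an allowance of $\alpha_{|j|}u$ errors. Phase $j$ should therefore die near $\gamma=\alpha_{|j|}$. Mixing modes creates far more conflicts, and this separates the phases.

\begin{lemma}\label{gap}
Let $C_0=8\alpha_N/\alpha_0$. W.v.h.p., every certificate of $G(n,m)$ gives the same mode to all but at most $C_0m/M$ clauses.
\end{lemma}

The next lemma says that a phase keeps nearly all its entropy for as long as it is alive.

\begin{lemma}\label{entropy}
W.v.h.p.\ the following holds for $G(n,m)$. If no phase is alive, then $Z=0$. Otherwise, let $J$ be the least value of $|j|$ over the live phases. Then $|\frac1n\log Z-\phi_J|\le\e$, and every solution has $|\frac1n\sum_vx_v|\ge\theta_J-2\eta$.
\end{lemma}

The main step is to find where each phase dies.

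\begin{thm}\label{locate}
There exist $\delta_0>0$ and numbers $b_0,\dots,b_N$ with $|b_i-\alpha_i|\le\eta\alpha_i$ such that the following holds. Let $-N\le j\le N$, $\bar m=b_{|j|}n/L$ and $n^{2/5}\le w\le\delta_0n$. Then phase $j$ of $G(n,m)$ is alive if $m\le\bar m-w$, and is not alive if $m\ge\bar m+w$, in each case except with probability at most
\[
400\,\eta^2\,\bar m/w^2+O(n^{-19}).
\]
\end{thm}

Lemmas \ref{h1}--\ref{entropy} are proved in Section \ref{sec:lemmas}, Theorem \ref{locate} in Section \ref{sec:locate}, and Theorem \ref{main} in Section \ref{sec:main}.

\section{Convex ensembles}

The ensembles of Theorem \ref{main} violate H2 when $\e$ is small. This cannot be avoided.

\begin{thm}\label{convex}
If $\mu$ satisfies H1 and H2, then no density is exceptional, and the limit $\phi_s$ is locally Lipschitz on $(0,\alpha^*(\mu))$.
\end{thm}

We deduce this from Theorem A by interpolating towards two subsystems of different densities. Interpolation between unlike subsystems was used by Salez \cite{Salez} for graphs with prescribed degrees. Here it requires a little more than convexity, and the following lemma shows that the extra amount comes for free.

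\begin{lemma}\label{gain}
For each $k$ there is $c_k\in(0,1)$ with the following property. Suppose that $\mu$ satisfies H1(b) and H2, and that $\alpha^*(\mu)>0$. Then for all $l,\nu_1,\nu_2$ and all $q,\delta\in[0,1]$,
\[
\Gamma_l\big((1-q)\nu_1+q\nu_2\big)\le(1-q)(1-c_k\delta q)\,\Gamma_l(\nu_1)+q(1+\delta)\,\Gamma_l(\nu_2).
\]
\end{lemma}

Both statements are proved in Section \ref{sec:convex}.

\section{Proofs}

Constants in $O_M(\cdot)$ may depend on $M$ and the earlier parameters, but not on $d,\rho,L$. Positive constants written $\kappa,\kappa'$ may depend on every parameter except $L$. Finally, $n$ is large in terms of all the parameters.

\subsection{Standard tools}

Besides the inequalities of Hoeffding and McDiarmid, we use three known facts. First, if $\xi$ is binomial with mean $\nu$ and $y>0$, Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\pp\{\xi\ge1.1\nu+y\}\le\min\big(e^{-1/10},\,e\nu/y\big)^{y}.
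\end{equation}
Second, if $S$ is a function of independent inputs and $S_i$ does not depend on the $i$-th input, then $\Var S\le\sum_i\E(S-S_i)^2$ (Efron--Stein). Third, suppose each vertex of a multigraph has a non-negative integer capacity. Then the edges can each be assigned to one endpoint, within the capacities, if and only if no vertex set spans more edges than its total capacity \cite{Hakimi}.

For a set $A$ of clauses, let $V(A)$ be its set of variables and put $\rep(A)=k|A|-|V(A)|$. At most $2\rep(A)$ slots of $A$ hold a variable that occurs more than once in $A$. Let $e_{i,i'}(A)$ be the number of $X_i$-slots of $A$ whose variable also occupies a $Y_{i'}$-slot of $A$. Note that $|X_i||Y_{i'}|m/n=\gamma uM^{i-i'}$.

\begin{lemma}\label{sparse}
W.v.h.p., for all sets $A$ of clauses of $G(n,m)$ and all $i,i'$,
\begin{align}
\rep(A)&\le\Big(1.1\,\frac{k^2|A|}{n}+\frac{\eta t_0}{1000}\Big)|A|,\label{eq:rep}\\
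e_{i,i'}(A)&\le\Big(1.1\,\gamma uM^{i-i'}\frac{|A|}{m}+\frac{\eta t_0}{1000}\Big)|A|.\label{eq:mix}
\end{align}
In particular,
\begin{equation}\label{eq:small}
\rep(A)\le\eta t_0|A|/500\qquad\text{whenever }|A|\le\rho m .
\end{equation}
\end{lemma}

\begin{proof}
Fix $A$ of size $s$. Revealing the slots one at a time, $\rep(A)$ is dominated by a binomial variable of mean at most $k^2s^2/n$. Revealing the $Y$-slots first, $e_{i,i'}(A)$ is dominated by one of mean $|X_i||Y_{i'}|s^2/n$. Apply \eqref{eq:chernoff} with $y=\eta t_0s/1000$. In both cases $e\nu/y\le Ks/m$ with $K$ independent of $L$. The bound is therefore at most $(s/em)^{\kappa Ls}$ for all $1\le s\le m$. There are at most $(em/s)^s$ sets of size $s$, so a union bound proves \eqref{eq:rep} and \eqref{eq:mix} for large $L$. Since $k^2m/n\le4D^2\gamma L$, \eqref{eq:small} follows for small $\rho$.
\end{proof}

Two clauses are \emph{adjacent} if they share a variable. Let $\cN_r(c)$ be the set of clauses within distance $r$ of $c$. A breadth-first search from $c$ is dominated by a branching process with $\mathrm{Bin}(m,2k^2/n)$ offspring until half of the variables have been seen. By that time it has found a fraction at least $1/(4D\gamma)$ of all clauses. The offspring law has fourth moment at most $L^8$, so Minkowski's inequality gives
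\begin{equation}\label{eq:ball}
\big(\E|\cN_r(c)|^4\big)^{1/4}\le L^{3r},\qquad r\ge1 .
\end{equation}

\subsection{Proofs of Lemma \ref{h1}, Lemma \ref{gap} and Lemma \ref{entropy}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{h1}]
A constant vector makes at least $a_{-N}>t_N$ errors in every mode, which gives H1(b).

For H1(a), write $\|\vp_*\|_\theta^2=p_0(\theta)+p_1(\theta)$, where $p_0$ is the probability of satisfying mode $0$. Exchanging the blocks $X$ and $Y$ and negating all coordinates exchanges modes $j$ and $-j$. Hence $p_0$ and $p_1$ are even polynomials of degree at most $k$.

Take a uniform vector satisfying mode $0$, and let $\Delta$ be its number of errors in $X_0$ minus its number of errors in $Y_0$. The coordinates in $X_0\cup Y_0$ sum to $2\Delta$. So, for $\theta=\tanh\lambda$,
\[
p_0(\theta)=p_0(0)\,(\cosh\lambda)^{-2a_0}\,\E e^{2\lambda\Delta}.
\]
Given the total number $s\le t_0$ of errors, $\Delta$ is a sum of $s$ signs drawn without replacement from a balanced population. Comparison with sampling with replacement \cite[Theorem 4]{Hoeffding} gives $\E e^{2\lambda\Delta}\le(\cosh2\lambda)^{t_0}\le(\cosh\lambda)^{4t_0}$. Therefore
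\[
p_0(\theta)\le p_0(0)(1-\theta^2)^{a_0-2t_0}\le p_0(0)-4^{-a_0}\theta^2 .
\]

Now let $j\ge1$. If $\theta\ge0$, the requests in $X_j$ show that mode $j$ has probability at most $e^{-a_j/8}$. If $\theta<0$, the bias condition shows that it has probability at most $e^{-\theta_1^2R/2}$. Both bounds are at most $e^{-2a_0}$. By symmetry, $0\le p_1\le2Ne^{-2a_0}$ on $[-1,1]$. View $p_1$ as a polynomial of degree at most $k/2$ in $\theta^2\in[0,1]$. Markov's inequality for the derivative of a polynomial gives $p_1(\theta)-p_1(0)\le Nk^2e^{-2a_0}\theta^2$. Since $Nk^2e^{-2a_0}<4^{-a_0}$ for large $L$, H1(a) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gap}]
Fix a choice of modes $\sigma$, and let $\pi_j$ be the fraction of clauses in mode $j$. The numbers of requests for $-1$ and for $+1$ are $Q_-=n\gamma d\sum_j\pi_jM^j$ and $Q_+=n\gamma d\sum_j\pi_jM^{-j}$. Thus $Q_-Q_+/n=n\gamma^2d^2\Pi$, where
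\[
\Pi=\sum_{i,j}\pi_i\pi_jM^{i-j}\ \ge\ \max\Big\{1,\ \frac M2\Big(1-\sum_j\pi_j^2\Big)\Big\}.
\]
Let $\xi$ be the number of variables that receive both kinds of request. Since $Q_\pm/n=O_M(d)$,
\[
\E\xi=n\big(1-(1-\tfrac1n)^{Q_-}\big)\big(1-(1-\tfrac1n)^{Q_+}\big)\ge\tfrac34n\gamma^2d^2\Pi .
\]
There are at most $n$ control slots, and changing one changes $\xi$ by at most $1$. Hence $\xi\ge n\gamma^2d^2\Pi/2$ except with probability $e^{-\kappa n}$. There are $(2N+1)^{\gamma n/L}$ choices of $\sigma$, so w.v.h.p.\ this holds for all of them.

In a certificate, $\xi$ is at most the total number of errors, which is at most $mt_N=n\gamma d^2\alpha_N$. So $\Pi\le2\alpha_N/\gamma\le C_0/2$, and $1-\max_j\pi_j\le1-\sum_j\pi_j^2\le C_0/M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{entropy}]
By Lemma \ref{gap} every certificate belongs to a phase, which gives the first claim.

\emph{Upper bound.} For a fixed $x$, the average of $x$ over all $Rm=D\gamma n$ bias slots is within $\eta$ of $\frac1n\sum_vx_v$, except with probability $2e^{-\eta^2D\gamma n/2}\le 4^{-n}$. So w.v.h.p.\ this holds for every $x$. For a certificate of phase $j\neq0$, Lemma \ref{gap} shows that $\sgn(j)$ times this average is at least $\theta_{|j|}-2C_0/M\ge\theta_{|j|}-\eta$. Thus every solution has $|\frac1n\sum_vx_v|\ge\theta_J-2\eta$. Counting such vectors gives $Z\le2^{n(\phi_J+\e)}$.

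\emph{Lower bound.} We show that one certificate of phase $j$ yields many solutions. By symmetry assume $j\ge0$. Let $\mathcal Y$ be the set of $y\in\{-1,1\}^n$ with exactly $\lceil n(1+\theta_j+5\eta)/2\rceil$ coordinates equal to $+1$. A \emph{control variable} is one that occupies some control slot. There are at most $2a_Nm\le\eta n/2$ of them.

Call a clause \emph{poor for $y$} if the average of $y$ over its bias slots is below $\theta_j+4\eta$, or if more than $\eta R$ of its bias slots hold control variables. Given the control slots, clauses are poor for $y$ independently, each with probability at most $2e^{-\eta^2R/2}\le1/(2M)$. So more than $m/M$ clauses are poor for $y$ with exponentially small probability. By Markov's inequality, w.v.h.p.\ at least half of the $y\in\mathcal Y$ have at most $m/M$ poor clauses.

Fix such a $y$ and a certificate $(x,\sigma)$ of phase $j$. Let $A_0$ consist of the poor clauses and those with $\sigma(c)\ne j$, so that $|A_0|\le(C_0+1)m/M$. Starting from $A=A_0$, repeatedly add a clause with more than $\eta R$ slots in $V(A)$. If $A_0$ is nonempty and $|A|$ reaches $2|A_0|$, then $\rep(A)>\eta R|A|/2$. This contradicts \eqref{eq:rep}, because $1/M\ll\eta/D$. So the final set has $|A|\le2|A_0|$ and $|V(A)|\le\eta n/2$.

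Let $z$ agree with $x$ on $V(A)$ and on the control variables, and with $y$ elsewhere. Then $z$ satisfies the clauses of $A$. Any other clause has $\sigma(c)=j$ and the same control values as under $x$. At most $2\eta R$ of its bias slots differ from $y$, so it satisfies mode $j$. Hence half of $\mathcal Y$ lies within Hamming distance $\eta n$ of a solution, and
\[
Z\ge\frac{|\mathcal Y|}{2\sum_{i\le\eta n}\binom ni}\ge2^{n(\phi_j-\e)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{locate}}\label{sec:locate}

Fix $j$ and write $t=t_j$. Until the last paragraph of this section, $m$ lies in the \emph{window}
\[
(1-\eta)t\le\gamma u\le(1+\eta)t .
\]
We first set aside a sparse collection of unusual clauses, in the manner of Alon and Kahale \cite{AK}. We then show that the other clauses can pool their allowances of errors without any loss.

A \emph{link} is a variable that occupies exactly two control slots, lying in different clauses. For sets $P,Q$ of control positions, let $\ell_c(P,Q)$ be the number of $P$-slots of clause $c$ that are linked to a $Q$-slot. A control slot is \emph{irregular} if its variable occupies another control slot but is not a link. A clause $c$ is \emph{typical} if:
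\begin{enumerate}
\item[(T1)] $\ell_c(X_j,Y_j)$ and $\ell_c(Y_j,X_j)$ lie in $[(1-2\eta)t,(1+2\eta)t]$;
\item[(T2)] $\ell_c(X_{j+1},Y_j)\ge Mt/2$ if $j<N$, and $\ell_c(Y_{j-1},X_j)\ge Mt/2$ if $j>-N$;
\item[(T3)] at most $\eta t$ of its control slots are irregular;
\item[(T4)] at most $\eta R$ of its bias slots hold control variables.
\end{enumerate}
These conditions depend only on $\cN_1(c)$, and do not involve $n$ or $m$.

Start from the atypical clauses, and repeatedly add any clause with more than $\eta t$ slots on variables of the current set. The final set $B$ does not depend on the order of the additions. Its clauses are \emph{bad} and the others are \emph{good}. \emph{Components} of $B$ are taken with respect to adjacency. Each component is generated by running this procedure inside it, from its own atypical clauses.

\begin{lemma}\label{bad}
There is an event $\cG$, invariant under permutations of the clauses and holding w.v.h.p., on which the conclusions of Lemmas \ref{gap} and \ref{sparse} hold, $|B|\le\rho m$, and $B$ is satisfiable. Moreover, for each clause $c$ and each $s\ge1$,
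\begin{equation}\label{eq:tail}
\pp\{\cG,\ c\text{ lies in a component of $B$ of size at least }s\}\le e^{-\kappa Ls}.
\end{equation}
\end{lemma}

\begin{proof}
Call a subformula \emph{regular} if it has the following two properties. For $Q=X_j$ and $Q=Y_j$, the fraction of variables occupying exactly one of its control slots, that slot being a $Q$-slot, is $|Q|m/n+O_M(d^2)$. The fraction occupying two or more of its control slots is $O_M(d^2)$. By McDiarmid's inequality, the whole formula is regular w.v.h.p. Deleting at most $\rho m$ clauses changes each fraction by at most $d^2$. So, after enlarging the constants, w.v.h.p.\ the complement $A^c$ is regular for every $A$ with $|A|\le\rho m$. Let $\cG_0$ be the event that this and the conclusions of Lemmas \ref{gap} and \ref{sparse} hold.

Fix $A$ of size $s\le\rho m$, and condition on a regular $A^c$. For $c\in A$, define simplified versions of the counts in (T1)--(T4) by classifying each slot of $c$ as though it were the only slot added to $A^c$. The simplified counts are binomial, and independent for different $c$. Their means are $|P||Q|m/n+O_M(d^3L)$ in (T1) and (T2), $O_M(d^3L)$ in (T3), and $O_M(dR)$ in (T4). The terms $O_M(d^3L)$ are at most $\eta t/4$. Call $c$ \emph{deviant} if one of its simplified counts differs from its mean by more than $\eta t/4$. By Hoeffding's inequality,
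\begin{equation}\label{eq:dev}
\pp\{\text{at least $s/4$ clauses of $A$ are deviant}\mid A^c\}\le 2^se^{-\kappa'Ls}.
\end{equation}
One slot changes each count by at most $1$. So, for a suitable $\kappa'$, the bound still holds if one specified slot in each clause is filled in an arbitrary way.

A true count differs from the simplified one only through slots whose variable is repeated in $A$. A clause that is not deviant and has at most $\eta t/4$ such slots is therefore typical. By \eqref{eq:small}, fewer than $s/4$ clauses of $A$ have more such slots. Hence, on $\cG_0$, if at least half of $A$ is atypical then at least $s/4$ of its clauses are deviant.

Take $s_0=\lfloor\rho m/2\rfloor$. By \eqref{eq:dev} and a union bound over at most $2^m$ sets, w.v.h.p.\ there are fewer than $s_0$ atypical clauses. Let $\cG$ be the intersection of this event with $\cG_0$. Each clause added in the construction of $B$ increases $\rep$ by more than $\eta t$. On $\cG$, \eqref{eq:small} then shows that $|B|$ cannot reach $2s_0$, and also that at least half of each component is atypical.

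Again by \eqref{eq:small}, every nonempty $A\subseteq B$ contains a clause with at most $t_0$ slots whose variable is repeated in $A$. Satisfy the rest of $A$ by induction, and then use the other slots of this clause to satisfy its mode $0$. Thus $B$ is satisfiable.

Finally, a component of size $s$ containing $c$ has a spanning tree rooted at $c$, in which every other clause has one specified slot equal to a specified slot of its parent. There are at most $\binom m{s-1}s^{s-2}k^{2(s-1)}\le(emk^2)^{s-1}$ such specifications, and each occurs with probability $n^{-(s-1)}$. Given that it occurs, all slots other than the $s-1$ specified slots of the children are independent and uniform. So \eqref{eq:dev} applies, and size $s$ contributes at most $(emk^2/n)^{s-1}2^se^{-\kappa'Ls}$. Since $mk^2/n\le4D^2\gamma L$, summing over sizes gives \eqref{eq:tail}.
\end{proof}

The \emph{reference requests} are those made when every clause is in mode $j$. Let $n_v^\pm$ be the number of reference requests for $\pm1$ at variable $v$. For a component $K$ of $B$, consider the reference requests that good clauses make on $V(K)$. Let $\cost(K)$ be the least number of them left unmet by an assignment satisfying $K$, and put $\cost(K)=0$ if there is no such assignment. Define the \emph{surplus}
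\begin{equation}\label{eq:S}
S=t\,(m-|B|)-\sum_{v\notin V(B)}\min(n_v^-,n_v^+)-\sum_K\cost(K).
\end{equation}
On $\cG$, this is the total allowance of the good clauses minus the least total number of errors they can make in mode $j$ while $B$ is satisfied.

\begin{lemma}\label{exact}
On $\cG$, phase $j$ is alive if and only if $S\ge0$.
\end{lemma}

\begin{proof}
\emph{Suppose that $S\ge0$.} On each $V(K)$ use an assignment attaining $\cost(K)$. Give each other control variable the value preferred by a majority of its reference requests, breaking ties arbitrarily. Give all remaining variables the value $\sgn(j)$, or $+1$ if $j=0$. A good clause has at most $\eta R+\eta t\le2\eta R$ bias slots on control variables or on $V(B)$. Since $1-4\eta\ge\theta_N$, its bias condition holds whatever values the control variables take.

Form a multigraph on the good clauses whose edges are the links outside $V(B)$ between an $X_j$-slot and a $Y_j$-slot. Each edge causes an error at exactly one of its ends. We may choose that end by setting the variable, without affecting any other request. By (T1), every degree is at least $(2-5\eta)t\ge1.9t$.

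Every other error of a good clause $c$ occurs on $V(B)$ or at an irregular slot, so their number $f_c$ is at most $2\eta t$. Give $c$ the capacity $t-f_c$. The total capacity minus the number of edges equals $S$.

By \eqref{eq:mix}, a set $A$ of at most $m/2$ good clauses spans at most $0.6t|A|$ edges, which is within its capacity. If $|A|>m/2$, let $A'$ be the set of the other good clauses. At least $(1.9-0.6)t|A'|$ edges touch $A'$, and this is at least the capacity of $A'$. Since $S\ge0$, the edges spanned by $A$ are again within the capacity of $A$. So the edges can be assigned within the capacities. Every good clause then satisfies mode $j$, and we have a certificate of phase $j$.

\emph{Conversely, let $(x,\sigma)$ be a certificate of phase $j$.} Let $T$ be the set of good clauses with $\sigma(c)=j$, and $A$ the set of the other good clauses. Then $|A|\le C_0m/M$. We show that the clauses of $A$ gain nothing by leaving mode $j$. For $v\notin V(B)$, let $g_v$ be the smaller of the numbers of requests for $-1$ and for $+1$ that $T$ makes at $v$. Let $g$ be the sum of the $g_v$, plus the number of errors of $T$ on $V(B)$ under $x$.

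If $c\in A$ has $\sigma(c)>j$, then its $X_{j+1}$-slots request $-1$; consider their links to $Y_j$-slots. If $\sigma(c)<j$, then its $Y_{j-1}$-slots request $+1$; consider their links to $X_j$-slots. By (T2) each $c\in A$ has at least $Mt/2$ such links, and at most $\eta t$ of them lie in $V(B)$. By \eqref{eq:mix}, at most $3C_0t|A|$ of them in total have their other end in $A$. Since $M$ is large, at least $(t_N+3t)|A|$ links remain. Each lies outside $V(B)$, joins $A$ to $T$, has $g_v=0$, and receives opposite requests under $\sigma$. Comparing the errors of the good clauses with their allowances gives
\[
g+(t_N+3t)|A|\le t|T|+t_N|A| .
\]

Now put all good clauses in mode $j$. Keep $x$ on $V(B)$, and follow the majority of the reference requests elsewhere. By (T1) and (T3), a clause of $A$ makes at most $(2+6\eta)t\le3t$ reference requests that lie on $V(B)$ or meet an opposite reference request. So the good clauses now make at most $g+3t|A|\le t|T|$ errors in total. Hence $S\ge0$.
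\end{proof}

It remains to control the surplus $S(n,m)$ of $G(n,m)$.

\begin{lemma}\label{moments}
Whenever the numbers of clauses involved lie in their windows, the following hold.
\begin{enumerate}
\item[(a)] $|\E S(n,m)/m-(t-\gamma u)|\le\eta t/2$.
\item[(b)] $-2t\le\E S(n,m)-\E S(n,m-1)\le-t/2$, and $\Var S(n,m)\le36\eta^2t^2m$.
\item[(c)] Uniformly in $n'\ge n$, with $m'=\lfloor mn'/n\rfloor$,
\[
\E S(n,m)/m-\E S(n',m')/m'=O(n^{-2/3}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_c$ be the largest size of a component of $B$ that meets $\cN_1(c)$, with $r_c=0$ if there is none. Take a union bound over $\cN_1(c)$ and use the exchangeability of the clauses. This bounds $\pp\{\cG,r_c\ge r\}$ by the expectation of $|\cN_1(c)|$ on the event in \eqref{eq:tail} with $s=r$. By \eqref{eq:ball} and Cauchy--Schwarz,
\begin{equation}\label{eq:rc}
\pp\{\cG,\ r_c\ge r\}\le L^3e^{-\kappa Lr/2},\qquad r\ge1 .
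\end{equation}

(a) The difference between $S$ and $tm-\sum_{v\in[n]}\min(n_v^-,n_v^+)$ is at most $2k$ times the number of clauses with $r_c\ge1$. By \eqref{eq:rc}, its mean is at most $m$. The binomial variables $n_v^\pm$ are independent, with means $O_M(d)$. Their minimum lies between the indicator that both are positive and their product. Hence $\E\sum_v\min(n_v^-,n_v^+)=(1+O_M(d))\gamma um$, and (a) follows.

(b) Let $G'$ be obtained from $G=G(n,m)$ by deleting a clause $c$, and let $B',S',\cG'$ refer to $G'$. Consider the components of $B$ and of $B'$ that meet $\cN_1(c)$. Let $r^*$ be their largest size, or $0$ if there are none, and let $U$ be their union together with $\cN_1(c)$. Then $U\subseteq\cN_{r^*+1}(c)$. The clause $c$ is independent of $G'$ and is adjacent to any given clause with probability at most $k^2/n$. So \eqref{eq:tail} and \eqref{eq:rc} give
\[
\pp\{\cG,\ \cG',\ r^*\ge r\}\le2L^3e^{-\kappa Lr/2},\qquad r\ge1 .
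\]

Outside $\cN_1(c)$, the same clauses are typical in $G$ and in $G'$. So a component of either bad set that avoids $\cN_1(c)$ is contained in the other bad set. It follows that a component of either set that is not contained in $U$ is a component of both, and it has the same cost in both. Only the terms of \eqref{eq:S} involving $U$ or $V(U)$ can therefore differ, and
\[
|S-S'|\le2k\,|\cN_{r^*+2}(c)| .
\]

If $r^*=0$, then $B=B'$, the clause $c$ is typical, and it avoids $V(B)$. Adding $c$ then adds $t$ to the allowance. By (T1) and (T3), it adds between $(2-4\eta)t$ and $(2+5\eta)t$ to the sum of minima. So in this case $|S-S'+t|\le5\eta t$. Using \eqref{eq:ball} and Cauchy--Schwarz for the other values of $r^*$, we get
\[
\E(S-S'+t)^2\le25\eta^2t^2+\sum_{r\ge1}9k^2L^{6(r+2)}\big(2L^3e^{-\kappa Lr/2}\big)^{1/2}+O(n^{-18})\le36\eta^2t^2 .
\]
This gives the bounds on the increment of the mean. The variance bound follows by Efron--Stein, since $S'-t$ does not depend on $c$.

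(c) Divide each term $\min(n_v^-,n_v^+)$ or $\cost(K)$ in \eqref{eq:S} equally among the reference requests that good clauses make at $v$ or on $V(K)$. Each share is at most $1$. Let $s_c$ be $t$ minus the shares of $c$ if $c$ is good, and $0$ if $c$ is bad. Then $|s_c|\le k$ and $\E S/m=\E s_c$.

Define $s_c^{(r)}$ in the same way, but allowing only clauses of $\cN_r(c)$ to enter the bad set. It is a function of the subformula $\cN_{r+1}(c)$. It equals $s_c$ if $r_c\le r$, because the components that meet $\cN_1(c)$ then lie inside $\cN_r(c)$.

Explore $\cN_{r+1}(c)$ breadth first. Couple it with the tree in which each variable has, for each of the $k$ positions, an independent Poisson$(m/n)$ number of child clauses. The coupling can fail through a repeated variable or through the Poisson approximation of a binomial count. The total probability of this is at most a constant times $k^3\,\E|\cN_{r+1}(c)|^2/n$. The same holds for $G(n',m')$ and the same tree, since $|m'/n'-m/n|\le1/n$. By \eqref{eq:ball}, the two neighborhoods are within $L^{30r}/n$ in total variation.

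Take $r=\lfloor\log n/(90\log L)\rfloor$. The total variation distance is then at most $n^{-2/3}$, and the bound in \eqref{eq:rc} is $O(1/n)$ because $L$ is large. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{locate}]
By Lemma \ref{moments}(a), $\E S(n,m)$ is positive and of order $n$ at the left end of the window, and negative and of order $n$ at the right end. Let $m_n$ be the last $m$ in the window with $\E S(n,m)\ge0$. By part (b), $m_n$ is at distance $\Omega(n)$ from both ends, and $\E S(n,m_n)\le2t$.

For $n'\ge n$, part (c) gives $\E S(n',\lfloor m_nn'/n\rfloor)=O(n'n^{-2/3})$. Part (b) then gives $m_{n'}/n'-m_n/n=O(n^{-2/3})$. Hence $Lm_n/n$ converges to a limit $b$ with $|b-\alpha_{|j|}|<\eta\alpha_{|j|}$, and
\[
m_n=\bar m+O(n^{1/3}),\qquad\text{where }\bar m=bn/L .
\]
Let $m_-=\lfloor\bar m-w\rfloor$ and $m_+=\lceil\bar m+w\rceil$. These lie strictly inside the window if $\delta_0$ is small. By (b), $\E S(n,m_-)\ge tw/3$ and $\E S(n,m_+)\le-tw/3$. Chebyshev's inequality shows that $S(n,m_\pm)$ has the sign of its mean, except with probability $324\eta^2m_\pm/w^2\le400\eta^2\bar m/w^2$. With Lemma \ref{exact}, this proves the theorem for $m=m_\pm$.

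For other $m$, add the clauses one at a time. With probability $1-O(n^{-19})$, Lemma \ref{gap} holds for all $m$ with $\alpha_0/2\le\gamma\le2\alpha_N$ at once. Deleting the last clause from a certificate of phase $j$ then leaves a certificate of phase $j$, so the claim extends to $m\le m_-$ and to $m\ge m_+$. Finally, exchanging $X$ and $Y$ in every clause preserves the law of the formula and, on negating assignments, exchanges phases $j$ and $-j$. So $b$ depends only on $|j|$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{sec:main}

The distribution $\mu$ satisfies H1 by Lemma \ref{h1}. Take the $b_j$ from Theorem \ref{locate}. Since $\eta$ is small, they are increasing and within $\e$ of the $\alpha_j$. Adding clauses cannot increase $Z$, so it suffices to treat $2\alpha_0/3\le\alpha\le3\alpha_N/2$. After its constant clauses are discarded, $F(\alpha,n,\mu)$ is $G(n,\mathbf m)$ with $\mathbf m\sim\mathrm{Bin}(\lfloor\alpha n\rfloor,1/L)$, and $L\mathbf m/n$ is exponentially concentrated at $\alpha$.

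If $\alpha\ne b_i$, apply Theorem \ref{locate} with $w$ a small multiple of $n$. With probability $1-O(1/n)$, phases $\pm i$ are both alive if $\alpha<b_i$, and neither is alive if $\alpha>b_i$. Together with Lemma \ref{entropy}, this proves (i) and (ii).

Now let $\alpha=b_j$ with $j<N$. As in Wilson's lower bound on scaling windows \cite{Wilson}, we use the fluctuations of the number of clauses that matter. Put $\bar m=b_jn/L$ and $w=\sqrt{\eta\bar m}$. By the central limit theorem, each of the events $\{\mathbf m\le\bar m-w\}$ and $\{\mathbf m\ge\bar m+w\}$ has limiting probability at least $1/2-\sqrt\eta$. By Theorem \ref{locate}, outside an event of probability $800\eta+o(1)$, phases $\pm j$ are both alive on the first event and neither is alive on the second. The other phases were settled in the previous paragraph. So in Lemma \ref{entropy} we have $J=j$ on the first event and $J=j+1$ on the second. Since $\sqrt\eta+800\eta\le\e$, this proves (iii). \qed

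\subsection{Proofs of Lemma \ref{gain} and Theorem \ref{convex}}\label{sec:convex}

\begin{proof}[Proof of Lemma \ref{gain}]
No $\vp$ in the support of $\mu$ is identically zero or forces one of its arguments to a value $s$. Otherwise, at any positive density, the first half of the clauses would with high probability force a positive fraction of the variables to $s$. By H1(b), some clause in the second half would then be violated on those variables, and $\alpha^*(\mu)$ would be $0$.

For $a,b\ge0$ with $a+b\le1$, label the $k$ slots independently as follows. A slot receives a vector drawn from $\nu_1$ with probability $a$, a vector drawn from $\nu_2$ with probability $b$, and is otherwise left blank. Let $g(a,b)$ be the probability that, for every $r\le l$, the $r$-th coordinates of the labels violate $\vp\sim\mu$ however the blanks are filled. This is a polynomial of degree at most $k$, non-negative on the triangle. By the previous paragraph the event needs at least two labelled slots, so $g$ has no constant or linear term.

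Moreover, $g$ is convex. Let $\nu_i^{(p)}$ be obtained from $\nu_i$ by repeating each coordinate $p$ times, and let $\upsilon$ be uniform on $\{-1,1\}^{lp}$. Then
\[
g(a,b)=\lim_{p\to\infty}\Gamma_{lp}\big(a\nu_1^{(p)}+b\nu_2^{(p)}+(1-a-b)\upsilon\big),
\]
which is a limit of convex functions by H2.

Put $h(q)=g(1-q,q)=\Gamma_l((1-q)\nu_1+q\nu_2)$ and $\Delta(q)=(1-q)h(0)+qh(1)-h(q)\geq 0$. We claim that for some $c_k\in(0,1)$, every polynomial $g$ with the properties above satisfies
\begin{equation}\label{eq:compact}
\max_{[0,1]}\Delta+h(1)\ge c_kh(0).
\end{equation}
If not, there is a sequence of such polynomials with $h(0)=1$ for which the left side tends to $0$. By convexity they are uniformly bounded on the triangle, so a subsequence converges. The limit $g$ has the same properties, and $g(1-q,q)=1-q$. Since $g(0,0)=g(0,1)=0$, it vanishes on the edge $a=0$. Thus $\partial_b^2g=0$ on that edge, and as the Hessian is positive semidefinite, $\partial_a\partial_bg=0$ there too. Hence $\nabla g(0,1)=\nabla g(0,0)=0$. This contradicts $g(1-q,q)=1-q$, and proves \eqref{eq:compact}.

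The function $\Delta$ is concave and vanishes at $0$ and $1$, so $\Delta(q)\ge\delta q(1-q)\max\Delta$. By \eqref{eq:compact}, $\Delta(q)\ge c_k\delta q(1-q)h(0)-\delta qh(1)$, which is the stated inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
By Theorem A, the limit $\phi_s$ is defined on $(0,\alpha^*)$ outside a countable set. It is non-increasing, with values in $[0,1]$. Call $\alpha$ \emph{ordinary} if $\phi_s$ is defined and continuous there. All but countably many densities in $(0,\alpha^*)$ are ordinary. By monotonicity, at an ordinary density the same limit holds when the number of clauses is Poisson$(\alpha n)$.

Let $\alpha_1<\alpha$ be ordinary, and let $\delta\in(0,1)$ satisfy $(1+\delta)\alpha<\alpha^*$. We claim that
\begin{equation}\label{eq:lip}
\phi_s(\alpha_1)-\phi_s(\alpha)\le q:=\frac{\alpha-\alpha_1}{c_k\delta\alpha}.
\end{equation}
We may assume $q<1$. Choose an ordinary $\alpha_2\in[(1+\delta)\alpha,\alpha^*)$, and split the variables into blocks of sizes $n_2=\lceil qn\rceil$ and $n_1=n-n_2$. For $\tau\in[0,1]$, take Poisson$(\tau\alpha n)$ clauses on all the variables and Poisson$((1-\tau)\alpha_in_i)$ clauses inside block $i$, for $i=1,2$. Let $Z_\tau$ be the number of solutions.

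A new clause that is violated by a fraction $y$ of the solutions changes $\ln(1+Z)$ by $-\sum_{l\ge1}\frac1l\big(\frac{Z}{1+Z}\big)^ly^l$. As in \cite{AM}, it follows that
\[
\frac{\mathrm d}{\mathrm d\tau}\E\ln(1+Z_\tau)=\sum_{l\ge1}\frac1l\,\E\Big[\Big(\frac{Z_\tau}{1+Z_\tau}\Big)^l\big(\alpha_1n_1\Gamma_l(\nu_1)+\alpha_2n_2\Gamma_l(\nu_2)-\alpha n\Gamma_l(\nu)\big)\Big].
\]
Here we draw $l$ independent uniform solutions, and $\nu_1,\nu_2,\nu$ are the empirical distributions of their joint values on the two blocks and on $[n]$. Unsatisfiable formulas contribute zero. We have $\nu=(n_1\nu_1+n_2\nu_2)/n$ and $\alpha_1\ge\alpha(1-c_k\delta n_2/n)$. So Lemma \ref{gain} shows that every term is non-negative.

Comparing $\tau=1$ with $\tau=0$ and letting $n\to\infty$ gives $\phi_s(\alpha)\ge(1-q)\phi_s(\alpha_1)+q\phi_s(\alpha_2)$, which implies \eqref{eq:lip}. Thus $\phi_s$ extends from the ordinary densities to a locally Lipschitz function on $(0,\alpha^*)$. Every density in this interval lies between two arbitrarily close ordinary ones, so monotonicity of $Z$ gives \eqref{eq:conc} there as well. The case $\alpha=0$ is trivial.
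\end{proof}

\end{document}
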